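# Private Local Search with Public Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to train on private data is to let public data propose $k$ gradient steps and let private loss values select one of them. This is the PAZO-S algorithm of Gong and Li, and like other private local search methods it pays for every selection through composition. We ask whether this payment is necessary for reaching a model that no proposed step improves by more than $\alpha$. For bounded losses it is not: $O(\log k/(\alpha\varepsilon))$ records suffice under pure $\varepsilon$-differential privacy, which is the cost of a single selection. The saving, however, must be bought with computation. For algorithms that evaluate the average private loss on at most $Q$ models, we prove that the sample complexity is
$$\Theta\Big(\frac{\log k}{\alpha\varepsilon}\min\Big\{m_Q,\sqrt{m_Q\log(1/\delta)}\Big\}\Big),\qquad m_Q=1+\frac{1}{\alpha\log_k Q}.$$
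The optimal sample size therefore requires $k^{\Omega(1/\alpha)}$ evaluations, although $O(k/\alpha)$ suffice without privacy. For algorithms that see every individual loss, the lower bound is unchanged under pure privacy and nearly unchanged under approximate privacy with polynomially many evaluations.

## 1 Introduction

Differentially private (DP) training is cheap per step when private data is used only in forward passes. Gong and Li [1] combine such passes with gradients computed on public data. Their PAZO-S algorithm computes $k$ public gradients, evaluates the clipped private loss after each candidate step, and moves to the best candidate according to noisy values. It is thus a private local search whose neighborhoods come from public data.

The noise in PAZO-S grows like $\sqrt T$ with the number of steps $T$. Its convergence bound [1, Theorem 4.3] does not involve the noise level, so it does not measure what the private selections achieve or what they must cost. A direct measure is the algorithm's own objective: how much could one more public step reduce the private loss? For losses in $[0,1]$, making this quantity at most $\alpha$ can take about $1/\alpha$ steps. One selection at accuracy $\alpha$ needs about $\log k/(\alpha\varepsilon)$ records. Composition multiplies this by $\alpha^{-1}$ under pure DP and by roughly $\alpha^{-1/2}$ under approximate DP.

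In this work, we ask whether the selections have to be paid for separately. The answer depends on how many models one can afford to evaluate. We make three contributions.

1. **Algorithm design.** We introduce private lookahead selection (PLS), which selects a sequence of public steps at once. With full lookahead, it needs as few records as one selection. The guarantee uses no convexity, smoothness, or similarity between public and private data, and it does not depend on the dimension.

2. **Tight tradeoff.** For algorithms that read average losses, we determine the sample complexity up to absolute constants, jointly in $k,\alpha,\varepsilon,\delta$ and the evaluation budget. PLS attains it for all budgets above a fixed polynomial.

3. **Stronger access.** We extend the lower bounds to algorithms that see per-example losses or private gradients. They hold for bounded, Lipschitz, smooth losses and require only the final output to be private.

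## 2 Related Work and Preliminaries

**Differential privacy.** Two datasets of $n$ records are neighbors if they differ by replacing one record. Logarithms are natural unless a base is shown, and $\log(1/0)=\infty$.

**Definition 2.1 (Differential privacy [2]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. The case $\delta=0$ is pure $\varepsilon$-DP.

We use three standard facts.

- *Group privacy.* If $D,D'$ differ in at most $r$ records, then $\Pr[\mathcal A(D)\in E]\le e^{r\varepsilon}(\Pr[\mathcal A(D')\in E]+r\delta)$.
- *Exponential mechanism* [3]. If each score changes by at most $1/n$ between neighbors, sampling with probability proportional to $\exp(-\beta\cdot\text{score})$ is $(2\beta/n)$-DP.
- *Composition* [4]. For $\varepsilon\le1$ and $\delta\le1/e$, an adaptive composition of $R$ mechanisms, each $\varepsilon_0$-DP, is $(\varepsilon,\delta)$-DP if $\varepsilon_0\min\{R,\sqrt{8R\log(1/\delta)}\}\le\varepsilon$.

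**Selection among public steps.** Fix $k\ge2$, the public data, and its sampling randomness. A sequence of selections is a word $w\in[k]^*$. It determines a model through
$$x_\varnothing=x_0,\qquad x_{wj}=x_w-\eta g_j(w),$$
where $g_1(w),\dots,g_k(w)$ are the public gradients offered at $x_w$. The randomly perturbed candidate of PAZO-S can be included by doubling $k$.

Let $f(w;\xi)\in[0,1]$ be the clipped and rescaled loss of $x_w$ on record $\xi$, and let $f_D(w)$ be its average over $D$. We allow a record to be an arbitrary table of such values. Proposition 5.3 realizes these tables by smooth losses.

**Definition 2.2 (Local minimum).** Let $\operatorname{gap}_D(w)=f_D(w)-\min_{j\in[k]}f_D(wj)$. A word is an *$\alpha$-local minimum* if $\operatorname{gap}_D(w)\le\alpha$.

**Definition 2.3 (Budget and access).** An algorithm with *budget* $Q$ starts from the empty word and repeatedly builds a child of a word it has already built. It builds at most $Q$ words and outputs one of them. On building $w$, it sees $f_D(w)$ under *averaged access*, or all $n$ values $f(w;\xi_i)$ under *per-example access*. Its other computation is unrestricted.

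Let $n_{\rm avg}$ and $n_{\rm ex}$ be the least $n$ for which an $(\varepsilon,\delta)$-DP algorithm with budget $Q$ and the respective access returns an $\alpha$-local minimum with probability at least $0.9$ on every dataset. Clearly $n_{\rm ex}\le n_{\rm avg}$. Full-batch selection uses averaged access. Per-example access also covers minibatching and robust aggregation.

**Private local search.** The usual method makes one private selection per step and composes, as in the $k$-median algorithm of Gupta et al. [5] and the recent work of Zadicario and Milo [6]. Depth-independent privacy is known for monotone scores, such as greedy covering [5] and the counts in PrivTree [7]. Here an individual's loss may rise and fall arbitrarily. Time-uniform bounds for noisy SGD [8, 9] rely on adding noise to the iterates. For query release, Fitzsimons [10] and Zou [11] avoid basic composition by privatizing a whole transcript of multiplicative-weights selections.

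Our upper bound combines two known devices. One is a depth penalty, as in PrivTree and in the spirit of Ekeland's variational principle [12]. The other compares each bad outcome of an exponential mechanism with an improved outcome, an argument used for lists in [13].

**Lower bounds.** Tradeoffs between privacy and oracle calls are known for private repetition [14] and black-box statistics [15]. Our pure-DP proof uses packing [16] and, as in [14], combines group privacy with a limit on oracle calls. Our approximate-DP proof builds on the selection lower bound of Steinke and Ullman [17], their record-copying argument [18], and the score attack of Cai, Wang and Zhang [19]. These arguments alone cannot give our bounds, since PLS beats them when its budget is unlimited. The additional ingredient is an instance in which every solution that can be found within the budget reveals many selections.

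## 3 PLS: Private Lookahead Selection

### 3.1 Selecting a Sequence of Public Steps

Stepwise selection normalizes its probabilities at every step, and each normalizer depends on the private data. Selecting a whole sequence requires only one normalizer. The usual utility bound for the exponential mechanism would cancel this gain, because it charges for the logarithm of the number of sequences.

Local optimality needs less than that bound provides. A word only has to be compared with its own best child, and different words have different children. Algorithm 1 exploits this. It also charges $\alpha/2$ per step, so that it prefers a long sequence only when the loss falls accordingly.

> **Algorithm 1: PLS**
>
> 1. **Input:** accuracy $\alpha>0$, failure parameter $p\in(0,1)$, lookahead $\ell\ge1$, number of rounds $R$.
> 2. Set $\beta=\frac4\alpha\log\frac{8k}{p}$ and $w_0=\varnothing$.
> 3. For $t=1,\dots,R$:
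>    - Evaluate $f_D(w_{t-1}v)$ for all words $v$ with $0\le|v|\le\ell$.
>    - Sample $v_t$ with probability proportional to $\exp\big(-\beta\,[f_D(w_{t-1}v)+\alpha|v|/2]\big)$.
>    - Set $w_t=w_{t-1}v_t$.
> 4. Return $w_\tau$ for a uniformly random $\tau\in[R]$.

The case $\ell=1$ is stepwise selection with the option of staying in place. PLS builds at most $2Rk^\ell$ words and uses only averaged access.

### 3.2 Privacy Guarantees of PLS

Each round is an exponential mechanism of sensitivity $1/n$, whatever the lookahead. Thus one round is $(2\beta/n)$-DP. For $\varepsilon\le1$ and $\delta\le1/e$, PLS is $(\varepsilon,\delta)$-DP whenever
$$n\ \ge\ \frac{8\log(8k/p)}{\alpha\varepsilon}\,\min\Big\{R,\sqrt{8R\log(1/\delta)}\Big\}.\tag{1}$$

## 4 Convergence Analysis

We first show that one round is enough.

**Theorem 4.1 (One selection suffices).** Let $\alpha,\varepsilon>0$ and $n\ge 8\log(8k/p)/(\alpha\varepsilon)$. PLS with $R=1$ and $\ell=\lceil4/\alpha\rceil$ is $\varepsilon$-DP. On every dataset it returns an $\alpha$-local minimum with probability at least $1-p/4$.

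This improves on composition by a factor of order $1/\alpha$ under pure DP. It also improves on the approximate-DP composition bound by a factor of order at least $\alpha^{-1/2}$. The guarantee transfers to gradient norms, which are the criterion in [1], and to the population.

**Corollary 4.2.** Let $w$ be the output of the algorithm in Theorem 4.1.

(a) Suppose the original losses lie in $[0,C]$, their average $F$ is $L$-smooth, and $\eta=1/L$. Take $\alpha=8\log(8k/p)/(n\varepsilon)$. With probability at least $1-p$,
$$\|\nabla F(x_w)\|^2\le\min_{j\in[k]}\|g_j(w)-\nabla F(x_w)\|^2+\frac{16LC\log(8k/p)}{n\varepsilon}.$$

(b) Suppose $D\sim P^n$, $\alpha\le1$, and $n\ge8\log(8k/p)/(\alpha\min\{\varepsilon,\alpha\})$. With probability at least $1-p$, the word $w$ is a $7\alpha$-local minimum of the population loss.

Full lookahead takes exponential time. We study smaller budgets in the following range of parameters.

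**Assumption 1.** $\ 0<\alpha\le1/100$, $\ 0<\varepsilon\le1$, $\ 0\le\delta\le(\alpha\varepsilon/k)^2$, and $Q\ge(k/\alpha)^4$.

Define
$$m_Q=1+\frac1{\alpha\log_kQ},\qquad \Psi=\frac{\log k}{\alpha\varepsilon}\min\Big\{m_Q,\sqrt{m_Q\log(1/\delta)}\Big\}.$$
All implicit constants below are absolute.

**Theorem 4.3 (Convergence of PLS under a budget).** Under Assumption 1, $n_{\rm avg}=O(\Psi)$. This is attained by PLS with
$$p=0.1,\qquad \ell=\lfloor\tfrac12\log_kQ\rfloor,\qquad R=\lceil80/(\alpha\ell)\rceil.$$

In effect, a budget of $Q$ lets about $\log_kQ$ consecutive steps share one privacy charge. The proofs are in Appendix A.

## 5 Lower Bounds

We now show that no algorithm with averaged access makes better use of its budget.

**Theorem 5.1 (Optimality of PLS).** Under Assumption 1, $n_{\rm avg}=\Theta(\Psi)$.

In particular, a sample size of $O(\log k/(\alpha\varepsilon))$ requires $Q=k^{\Omega(1/\alpha)}$. Without privacy, greedy descent needs only $O(k/\alpha)$ evaluations. This separation uses no computational assumption.

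**Theorem 5.2 (Per-example access).** Under Assumption 1, the following hold.

(a) $n_{\rm ex}=\Omega(\log k/(\alpha\varepsilon))$, even with an unlimited budget.

(b) If $\delta=0$, then $n_{\rm ex}=\Theta(\Psi)$.

(c) There is an absolute constant $c_1>0$ such that, if $\alpha(\log_kQ)^6\log(1/\delta)\le c_1$, then
$$n_{\rm ex}=\Omega\Big(\frac{\log k\,\sqrt{\log(1/\delta)}}{\alpha^{3/2}\,\varepsilon\,\log_kQ}\Big).$$

Part (a) shows that Theorem 4.1 is optimal. Part (c) is within a factor $O(\sqrt{\log_kQ})$ of Theorem 4.3. For polynomial budgets, the exponents $2$ and $3/2$ given by composition are therefore the right ones. Table 1 summarizes the bounds.

| Result | Budget | $\delta=0$ | $\delta>0$ |
|---|---|---|---|
| One exponential mechanism per step | $O(k/\alpha)$ | $1/\alpha$ | $\sqrt{\log(1/\delta)/\alpha}$ |
| PLS, one round | $2k^{\lceil4/\alpha\rceil}$ | $1$ | $1$ |
| PLS, and lower bound for averaged access | $Q$ | $m_Q$ | $\min\{m_Q,\sqrt{m_Q\log(1/\delta)}\}$ |
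| Lower bound for per-example access | $Q$ | $m_Q$ | $\sqrt{\log(1/\delta)/\alpha}\,/\log_kQ$ |

*Table 1: Sample sizes in units of $\log k/(\alpha\varepsilon)$, up to constants. The last entry requires the condition in Theorem 5.2(c).*

The hard instances divide the tree into blocks that are too large to search. Most records register progress only when a path leaves a block through a rare marked exit. A small group of records supplies the slopes that lead to such exits. An unlimited algorithm can find the marks by enumeration, whereas a limited one must consult the same small group in every block.

These instances are compatible with the regularity assumptions of [1], and private gradients do not help on them.

**Proposition 5.3 (Smooth losses).** In dimension $k(Q+1)$ with $\eta=1$, the lower bounds for budget $Q$ hold with private losses in $[0,1]$ and with all public and private losses $O(1)$-Lipschitz and $O(1)$-smooth. They also apply to algorithms that query private values and gradients, averaged or per-example respectively, at $Q$ arbitrary points and output a word of length at most $Q$.

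The proofs are in Appendix B.

## 6 Conclusion and Future Work

A whole trajectory of selections among public steps can be made private at the cost of one selection. With a limited evaluation budget, the cost is that of $m_Q$ composed selections, and lookahead is the optimal use of average losses.

We have not closed the $\sqrt{\log_kQ}$ gap for per-example access under approximate DP, or removed the restriction in Theorem 5.2(c). Our lower bounds concern the best available public step rather than the gradient norm. They also allow one step to change a record's loss by a constant. The exact tradeoff for much smaller steps remains to be determined.

## A Detailed Convergence Analysis

### A.1 Lemmas

Put $\nu=\alpha\beta/4=\log(8k/p)$, so that $ke^{-\nu}=p/8$.

**Lemma A.1.** Let $v$ be sampled in one round of PLS started from $w$, and let $\Delta(v)=f_D(wv)-f_D(w)$. Then

1. $\Pr[\,|v|<\ell\text{ and }\operatorname{gap}_D(wv)>\alpha\,]\le p/8$;
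2. $\beta\,\mathbb E\Delta(v)+\nu\,\mathbb E|v|\le p/7$;
3. if $\ell\ge4/\alpha$, then $\Pr[|v|=\ell]\le p/8$.

*Proof.* The sampling probabilities are $Z^{-1}e^{-\beta\Delta(v)-2\nu|v|}$. The empty word shows that $Z\ge1$.

For (1), map each $v$ in the event to a child $vj$ minimizing $f_D(wvj)$. This child is a possible outcome, and its probability is at least $e^{\beta\alpha-2\nu}=e^{2\nu}$ times that of $v$. The map is injective because every word has only one parent. Hence the event has probability at most $e^{-2\nu}\le p/8$.

For (2), we have
$$\mathbb E\,e^{\beta\Delta(v)+\nu|v|}=Z^{-1}\sum_{|v|\le\ell}e^{-\nu|v|}\le\sum_{i\ge0}(p/8)^i\le e^{p/7}.$$
Jensen's inequality gives the claim.

For (3), use $\Delta\ge-1$ and $\beta\le\nu\ell$. The probability is at most $k^\ell e^{\beta-2\nu\ell}\le(ke^{-\nu})^\ell\le p/8$. ∎

### A.2 Convergence of PLS

*Proof of Theorem 4.1.* The algorithm is $(2\beta/n)$-DP, and $2\beta/n\le\varepsilon$. Parts (1) and (3) of Lemma A.1 bound its failure probability by $p/4$. ∎

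*Proof of Theorem 4.3.* Sum Lemma A.1(2) over the rounds. The loss differences telescope to a quantity that is at least $-1$, so
$$\nu\sum_{t=1}^R\mathbb E|v_t|\le\beta+Rp/7 .$$
Since $\nu\ell\ge1$, Markov's inequality gives $\Pr[|v_\tau|=\ell]\le4/(\alpha\ell R)+p/7$. With Lemma A.1(1), this yields
$$\Pr[\operatorname{gap}_D(w_\tau)>\alpha]\le\frac4{\alpha\ell R}+\frac p2\le0.1 .$$
Assumption 1 gives $\ell\ge\max\{2,\frac14\log_kQ\}$. Thus $R\le41/\alpha$ and $R\le320\,m_Q$. The number of words built is at most $(82/\alpha)\sqrt Q\le Q$. Equation (1) now gives the sample bound. ∎

### A.3 Gradient Norms and Population Loss

*Proof of Corollary 4.2.* For (a), smoothness gives, for every vector $g$,
$$F(x)-F(x-g/L)\ge\frac1{2L}\Big(\|\nabla F(x)\|^2-\|g-\nabla F(x)\|^2\Big).$$
At an $\alpha$-local minimum of $F/C$, the left side is at most $C\alpha$ for every $g=g_j(w)$. Rearranging proves the claim.

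For (b), we use the known argument that privacy implies generalization [20, 21]. The algorithm is $\alpha$-DP. By Bayes' rule, the law of $\xi_i$ given $w$ and $\xi_1,\dots,\xi_{i-1}$ has density in $[e^{-\alpha},e^\alpha]$ with respect to $P$.

Condition on $w$, and let $u$ be $w$ or one of its children. The successive conditional means of $f(u;\xi_i)$ are within $e^\alpha-1\le2\alpha$ of the population loss at $u$. By the Azuma–Hoeffding inequality, $f_D(u)$ is within $3\alpha$ of that loss, except with probability $2e^{-2n\alpha^2}\le2e^{-16\nu}$. A union bound over the $k+1$ words costs at most $p/2$. Together with Theorem 4.1, this bounds the population gap by $\alpha+6\alpha$ with probability at least $1-p$. ∎

## B Detailed Lower Bounds

Assumption 1 holds throughout this appendix.

### B.1 Lemmas

**Lemma B.1.** Under either form of access, if the problem is solvable for some $n\le n_0$, then it is solvable for some $n\in(n_0/2,n_0]$.

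*Proof.* Given $jn$ records, average their tables in $n$ fixed groups of size $j$ and run the algorithm for $n$ records. This preserves $f_D$ and maps neighbors to neighbors. Take $j=\lfloor n_0/n\rfloor$. ∎

We next describe the structure shared by the budget-dependent instances. Set
$$B=\lceil10\log_kQ\rceil,\qquad K=k^B,\qquad m=\Big\lfloor\frac1{10\alpha B}\Big\rfloor .$$
Then $B\le11\log_kQ$, $\ Q^{10}\le K\le Q^{11}$, and $m_Q=\Theta(1+m)$. We use the construction only when $m\ge3$.

A *root* is a word whose length is a multiple of $B$. The *block* of a root $u$ has *interior words* $uv$ with $1\le|v|<B$, and $K$ *exits* $uv$ with $|v|=B$. Each exit is the root of a new block, and some exits are *marked*. Let $t(w)=|w|\bmod B$. Let $c(w)$ be the number of marked prefixes of $w$, including $w$ itself, capped at $m$.

For an integer $r\ge1$, consider sample sizes satisfying
$$\frac r{10\alpha B}<n\le\frac r{5\alpha B}.\tag{2}$$
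By Lemma B.1, ruling out these sizes proves a lower bound of $r/(5\alpha B)$.

The dataset has $r$ *guide records*. Their average loss is denoted $h(w)$ and equals $1/4$ at every root. Each of the other $n-r$ records has loss
$$\frac r{n-r}\cdot\frac{m+1-c(w)-t(w)/B}2 .$$
This lies in $[0,1]$ because $n>rm\ge r(m+3)/2$. Therefore
$$f_D(w)=\frac rn\Big[h(w)+\frac{m+1-c(w)-t(w)/B}2\Big].\tag{3}$$

**Lemma B.2.** Suppose $c(w)<m$. Then $\operatorname{gap}_D(w)>\alpha$ in each of the following cases:

1. $t(w)<B-1$, and some child satisfies $h(wj)\le h(w)+\frac1{4B}$;
2. $t(w)=B-1$, some child is marked, and $h(w)\ge\frac14-\frac1{4B}$;
3. $t(w)=B-1$ and $h(w)\ge\frac34-\frac1{4B}$.

*Proof.* Move to the indicated child, or to any child in case 3. In the three cases, the bracket in (3) falls by at least
$$\frac1{2B}-\frac1{4B},\qquad h(w)-\frac14+\frac1{2B},\qquad h(w)-\frac34+\frac1{2B},$$
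respectively. Each quantity is at least $1/(4B)$. By (2), the gap is at least $r/(4nB)\ge5\alpha/4$. ∎

### B.2 The Cost of One Selection

*Proof of Theorem 5.2(a).* Let $r=\lfloor\log(2k)/\varepsilon\rfloor\ge1$ and $r/(4\alpha)<n\le r/(2\alpha)$. In the dataset $D_j$, the first $r$ records have loss $0$ on words ending in $j$ and loss $1$ elsewhere. The remaining records have loss $0$. Since $r/n>\alpha$, every $\alpha$-local minimum of $D_j$ ends in $j$.

On $D_1$, some $j\ne1$ is the last letter of the output with probability at most $0.1/(k-1)$. Group privacy between $D_j$ and $D_1$ gives
$$0.9\le2k\Big(\frac{0.1}{k-1}+r\delta\Big)\le0.4+2\alpha^2,$$
which is false. By Lemma B.1, $n_{\rm ex}>r/(2\alpha)\ge\log(2k)/(4\alpha\varepsilon)$. ∎

This also proves the lower bound $\Omega(\Psi)$, under either access, whenever $m$ is bounded by an absolute constant.

### B.3 Pure Privacy

*Proof of Theorem 5.2(b).* We may assume $m\ge3$. Let $r=\lfloor m\log Q/\varepsilon\rfloor$, and suppose an algorithm succeeds for some $n$ satisfying (2).

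Independently in each block, mark one uniformly random exit. Give every guide record loss $1/4$ on roots and on interior words leading to the marked exit of their block. Give it loss $3/4$ on all other words. Every word with $c(w)<m$ falls under a case of Lemma B.2. The output therefore has $c(w)=m$ with probability at least $0.9$.

Now replace the guide records by zero tables. The algorithm's observations then depend only on the marks of exits it has built. Given its history, a newly built exit is marked with probability at most $1/(K-Q)\le2/K$. It builds $m$ marked exits with probability at most
$$\binom Qm(2/K)^m\le Q^{-8m}.$$
Apply group privacy for each fixed marking, and average over markings. This gives $0.9\le e^{r\varepsilon}Q^{-8m}\le Q^{-7m}$, a contradiction. Hence
$$n_{\rm ex}>\frac r{5\alpha B}=\Omega\Big(\frac{m\log k}{\alpha\varepsilon}\Big).$$
Theorem 4.3 gives the matching upper bound. ∎

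### B.4 Approximate Privacy

When many guide records agree, approximate DP allows their common advice to be released. We therefore use a different instance, in which each exit has a hidden quality that the guides observe with noise.

**Proposition B.3.** Let $J=1$ for averaged access and $J=B$ for per-example access. Let $c_0=5000^2$, and suppose $\kappa$ satisfies
$$2\le\kappa\le\min\Big\{\frac14\log\frac1\delta,\ \frac m{c_0J^5}\Big\}.$$
Then the corresponding sample complexity is $\Omega\big(\frac{\log k}{\alpha\varepsilon}\sqrt{m\kappa/J}\big)$.

*Proof.* Set
$$\lambda=2\log Q,\qquad N=\Big\lfloor\frac{\log Q}{10}\sqrt{\frac m{J\kappa}}\Big\rfloor,\qquad s=\Big\lfloor\frac\kappa{2\varepsilon}\Big\rfloor,\qquad r=Ns .$$
The hypothesis gives $N\ge448J^2\log Q$ and $s\ge\kappa/(4\varepsilon)$. Thus $r/(5\alpha B)$ has the claimed order. Suppose, for a contradiction, that an algorithm succeeds for some $n$ satisfying (2). Only blocks whose roots have length less than $Q$ matter, so all random arrays below may be taken finite.

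**Step 1: The instance.** Give each exit $y$ an independent quality $\theta_y$ with density $\lambda e^{-2\lambda|\theta|}$. Given the qualities, mark the exits independently, each with probability
$$q(\theta_y)=\min\{1,e^{\lambda(\theta_y-1)}\}.$$
For an interior word $w$, let $\mathcal E(w)$ be the set of exits of its block that extend $w$, and let $\theta_w=\max_{y\in\mathcal E(w)}\theta_y$. Let $\mu(\theta)$ equal $3/4$ for $\theta\le1$, equal $1/4$ for $\theta\ge2$, and be linear in between.

Draw a matrix $X$ with $N$ rows. Its columns are indexed by exits under averaged access and by interior words under per-example access. Given the qualities and marks, the entries $X_{i,a}\sim\operatorname{Bernoulli}(\mu(\theta_a))$ are independent. Write $\bar X_a$ for the mean of column $a$. All guide losses are $1/4$ on roots. On interior words they are defined as follows.

- *Per-example access.* Row $i$ supplies $s$ identical guide records, with loss $X_{i,w}$ at $w$. Thus $h(w)=\bar X_w$.
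- *Averaged access.* Every guide record has loss $h(w)$, where $h(w)$ is the projection of $2\min_{y\in\mathcal E(w)}\bar X_y-\frac12$ onto $[\frac14,\frac34]$.

**Step 2: The output is private in the rows of $X$.** Fix the marks. Under per-example access, changing one row changes at most $s$ records.

Under averaged access, changing one row replaces $h$ by some $h'$ with $\|h-h'\|_\infty\le2/N=2s/r$. Let $h_0=\min\{h,h'\}$ pointwise. Form two sets of guide records that share $r-2s$ copies of the table $rh_0/(r-2s)$. Complete the first with $2s$ copies of $r(h-h_0)/(2s)$, and the second with $2s$ copies of $r(h'-h_0)/(2s)$. All these tables take values in $[0,1]$, since $h_0\le3/4$ and $N\ge8$. The two sets have averages $h$ and $h'$ and differ in at most $2s$ records. The algorithm sees only averages, so it has the same output distributions on these datasets as on the original two.

In both cases, group privacy shows that the output is $(\kappa,\delta')$-DP in the rows of $X$, where
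$$\delta'=2se^\kappa\delta\le e^{2\kappa}\delta/\varepsilon\le\sqrt\delta/\varepsilon\le\alpha .$$

**Step 3: The output passes through $m$ marked exits of positive quality.** Call a block *regular* if one of its exits has quality at least $2$ and each of its columns satisfies $|\bar X_a-\mu(\theta_a)|\le1/(8J)$. We have $\Pr[\theta_y\ge2]=Q^{-8}/2$, and a block has at most $K$ columns. By Hoeffding's inequality, a block is irregular with probability at most
$$e^{-Q^2/2}+2Ke^{-N/(32J^2)}\le3Q^{-3}.$$
When a root is built, nothing observed so far depends on the variables of its block. Hence all built roots have regular blocks, except with probability $3Q^{-2}$.

Let $w$ be the root or an interior word of a regular block, with $c(w)<m$. We check that Lemma B.2 applies.

- If $w$ is the root, take the child leading to an exit of quality at least $2$. This child has $h=1/4$ under averaged access and $h\le1/4+1/(8B)$ under per-example access. Case 1 applies.
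- If $0<t(w)<B-1$, take a child that attains the minimum defining $h(w)$ under averaged access, or the maximum defining $\theta_w$ under per-example access. Its value of $h$ exceeds $h(w)$ by at most $1/(4B)$. Case 1 applies.
- If $t(w)=B-1$ and some child is marked, case 2 applies. If no child is marked, all children have quality below $1$. Then $h(w)=3/4$ under averaged access and $h(w)\ge3/4-1/(8B)$ under per-example access. Case 3 applies.

Next, condition on the qualities and on $X$. The mark of an exit is independent of everything observed before that exit is built. Since $q(\theta)\le Q^{-2}$ for $\theta\le0$, the algorithm builds a marked exit of nonpositive quality with probability at most $1/Q$.

Let $Y$ be the set of the first $m$ marked prefixes of the output, or all of them if there are fewer. We have shown that
$$\Pr\big[\,|Y|=m\text{ and }\theta_y>0\text{ for all }y\in Y\,\big]\ge0.9-3Q^{-2}-Q^{-1}\ge0.85 .\tag{4}$$

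**Step 4: Accuracy forces a large score.** For an exit $y$, let $A_y$ be the set of columns $a$ that belong to the block of which $y$ is an exit and satisfy $\theta_a=\theta_y$. Almost surely the exit qualities are distinct, so $|A_y|\le J$. The derivative with respect to $\theta_y$ of the log-likelihood of row $i$ is, almost everywhere,
$$S_{i,y}=\sum_{a\in A_y}\frac{\mu'(\theta_y)\,\big(X_{i,a}-\mu(\theta_y)\big)}{\mu(\theta_y)\big(1-\mu(\theta_y)\big)} .$$
Each summand has absolute value at most $2$ and has mean zero given the qualities and marks. Define the score $Z_i=\sum_{y\in Y}S_{i,y}$.

Fix $y$. Condition on all other exit qualities and on all marks, with $y$ marked. The conditional density of $\theta_y$ is proportional to $\rho(\theta)=e^{-2\lambda|\theta|}q(\theta)$. Let $G(\theta_y)$ be the probability that $y\in Y$ when $\theta_y$ is also given.

The algorithm's input is a function of $X$ and the marks. Thus $G$ is a finite linear combination of the probabilities $\Pr[X=x\mid\theta]$, with coefficients that do not depend on $\theta_y$. It is bounded and Lipschitz, and almost everywhere
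$$G'(\theta_y)=\mathbb E\Big[\mathbf 1\{y\in Y\}\sum_{i=1}^NS_{i,y}\ \Big|\ \text{qualities, marks}\Big].$$
Integration by parts gives $\int G'\rho=\int G\psi\rho$, where
$$\psi(\theta)=-(\log\rho)'(\theta)=2\lambda\operatorname{sign}(\theta)-\lambda\mathbf 1\{\theta<1\}.$$
We have $\psi\ge\lambda$ on $(0,\infty)$ and $\psi\ge-3\lambda$ everywhere. Unmarked exits never belong to $Y$. Removing the conditioning, summing over $y$, and using (4), we obtain
$$\sum_{i=1}^N\mathbb EZ_i=\mathbb E\sum_{y\in Y}\psi(\theta_y)\ge(0.85-3\cdot0.15)\lambda m=0.8\,m\log Q .\tag{5}$$

**Step 5: Privacy forces a small score.** Condition on the qualities and marks. Let $X'$ be $X$ with row $i$ independently resampled, and let $Y'$ be the set produced by a run on $X'$. Then $Y'$ is independent of the original row $i$. Given $Y'$, the sum $\sum_{y\in Y'}S_{i,y}$, computed from the original row, has at most $mJ$ independent centered terms, each bounded by $2$. By Hoeffding's inequality, it exceeds $z\ge0$ with probability at most $e^{-z^2/(8mJ)}$.

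Apply Step 2 to each fixed pair $X,X'$ and average. This gives
$$\Pr[Z_i>z]\le e^{\kappa-z^2/(8mJ)}+\delta' .$$
Also $Z_i\le2mJ$ and $mJ\delta'\le mB\alpha\le1/10$. Integrate the tail, bounding it by $1$ below $z=\sqrt{8mJ\kappa}$. Since $\kappa\ge2$,
$$\mathbb EZ_i\le\sqrt{8mJ\kappa}+\sqrt{2\pi mJ}+2mJ\delta'\le5\sqrt{mJ\kappa}.$$
By the choice of $N$, we get $\sum_i\mathbb EZ_i\le0.5\,m\log Q$. This contradicts (5). ∎

*Proof of Theorem 5.1.* The upper bound is Theorem 4.3. If $m<2c_0$, the lower bound follows from Theorem 5.2(a). Otherwise, apply Proposition B.3 with $J=1$ and $\kappa=\min\{\frac14\log(1/\delta),m/c_0\}$. Assumption 1 ensures that $\kappa\ge2$, and
$$\sqrt{m\kappa}=\Theta\Big(\min\Big\{m_Q,\sqrt{m_Q\log(1/\delta)}\Big\}\Big).\qquad∎$$

*Proof of Theorem 5.2(c).* For sufficiently small $c_1$, the hypothesis implies $m\ge1/(20\alpha B)$ and $m/(c_0B^5)\ge\frac14\log(1/\delta)$. Apply Proposition B.3 with $J=B$ and $\kappa=\frac14\log(1/\delta)$. Then $\sqrt{m\kappa/B}=\Omega\big(\sqrt{\log(1/\delta)/\alpha}\,/\log_kQ\big)$. ∎

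### B.5 Realization by Smooth Losses

*Proof of Proposition 5.3.* Take orthonormal vectors $e_{t,j}$ for $t\in[Q+1]$ and $j\in[k]$. For a word $w=j_1\cdots j_{|w|}$ of length at most $Q+1$, put $x_w=\sum_{t\le|w|}e_{t,j_t}$. Distinct words give points at distance at least $1$.

Let $\chi(z)=(1-4\|z\|^2)_+^2$. This function is supported on the ball of radius $1/2$ and satisfies $\chi(0)=1$. It is Lipschitz and smooth with absolute constants. Define the private loss of a record $\xi$ and the $j$-th public loss by
$$x\mapsto\sum_{|w|\le Q+1}f(w;\xi)\,\chi(x-x_w),\qquad x\mapsto-\sum_{|w|\le Q}\langle e_{|w|+1,j},\,x-x_w\rangle\,\chi(x-x_w).$$
In each sum the supports have disjoint interiors. Hence these losses are $O(1)$-Lipschitz and $O(1)$-smooth, and the private loss lies in $[0,1]$. At $x_w$, the private loss equals $f(w;\xi)$. For $|w|\le Q$, a gradient step of stepsize $1$ on the $j$-th public loss moves $x_w$ to $x_{wj}$.

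A private value or gradient at any point depends on the table entries of at most one word, and that word has at most $Q+2$ prefixes. An algorithm that makes $Q$ such queries and outputs a word of length at most $Q$ can therefore be simulated, with the same form of access, within budget $(Q+1)(Q+2)\le Q^3$. The output has the same gap in both settings. Replacing $Q$ by $Q^3$ changes only the absolute constants in Theorems 5.1 and 5.2. ∎
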